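# Gradient Descent with Linearly Correlated Noise: A Short Proof and a Corrected Convex Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence rates of Koloskova, McKenna, Charles, Rush and McMahan for gradient descent with linearly correlated noise. Their main result has a non-convex part and a convex part. We prove the non-convex part at full strength from a single descent inequality, applied after interpolating the accumulated noise linearly. The convex part is false as stated: in a one-dimensional example, the claimed bound is polylogarithmic in the number of steps $T$ while the error grows linearly. We prove a corrected convex rate by a short elementary argument. Its noise term is optimal for every noise matrix up to a factor $O(\log^2 T)$, so it recovers the original bound for every matrix for which that bound is valid.

## 1 Introduction

Training a model with differential privacy usually means adding noise to its gradients. DP-FTRL [2] and its matrix factorization refinement [3] correlate this noise across iterations, so that later noise cancels part of the earlier noise. Choosing the correlations well requires knowing how they affect convergence.

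Koloskova et al. [1] address this question with two rates, one for smooth non-convex functions and one for smooth convex functions. Their proofs follow a virtual sequence that is reset to the true iterate every $\tau$ steps. Each reset is a large jump. It needs its own descent inequality, and its cost has to be charged to other iterations.

We give an analysis without resets. Our contributions are the following.

- We prove the non-convex rate [1, Theorem 4.6] with explicit constants and a larger range of stepsizes. Each jump is spread evenly over its $\tau$ steps, after which one three-line inequality covers all iterations.
- We show that the convex rate [1, Theorem 4.7] is false as stated, and we locate the gap in its proof.
- We prove a corrected convex rate, in which the noise is measured at all the scales $\tau,2\tau,4\tau,\dots$. A lower bound shows that, for each noise matrix, only logarithmic factors can be improved.

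### 1.1 Related Work

**Restarted virtual iterates.** Virtual sequences are the basic tool of perturbed iterate analysis [4]. The restarted version of [1] was later used for incremental gradient methods [5] and asynchronous SGD [6]. These proofs also treat steps with and without a restart separately.

**Analyses without restarts.** The work closest to our non-convex proof is by Gu et al. [7, Theorem 4.2], who already avoid restarts. They subtract exponentially filtered noise from the iterates, and obtain a bound with the same dependence on the correlations as the exact error on a quadratic. Deriving the rate of [1] from theirs takes a further estimate comparing the filter with block increments. Our descent inequality allows any comparison sequence, and their filter, for a scalar Hessian bound, is one choice. Choosing linear interpolation gives the rate of [1] directly. There is no recursion to unroll, and no conversion from gradient norms at virtual points to gradient norms at true ones.

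Choquette-Choo et al. [8] bound the stationary error of Toeplitz noise on strongly convex functions. Wang et al. [9] use shifted iterates for noise with one-step correlation. We are not aware of an earlier counterexample to the convex rate of [1], or of a correction.

**Classical tools.** Splitting noise into a small part and a part with controlled partial sums is an old idea in stochastic approximation [10]. Our measure of such a splitting is a quadratic form of Peetre's $K$-functional [11]. In the convex proof we compare each iterate with earlier ones, as in last-iterate analysis [12] and the method of Zames–Falb multipliers [13, 14]. We then sum over dyadic scales, as is standard in real interpolation [11].

## 2 Background

Let $S$ be the $T\times T$ lower-triangular matrix of ones. A matrix factorization mechanism fixes a factorization $S=BC$ and releases $SG+BZ$ in place of the gradient prefix sums $SG$. Here $Z\in\mathbb R^{T\times d}$ is random. The factor $C$ only determines how large $Z$ must be for privacy. As in [1], we absorb this scale into the noise level $\sigma$.

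Write $b_1,\dots,b_T$ for the rows of $B$, and set $b_0=0$. For an integer $h\ge1$, let

$$
N_h=\frac1h\sum_{t=1}^T\big\|b_t-b_{\lfloor t/h\rfloor h}\big\|^2+\sum_{k=1}^{\lfloor T/h\rfloor}\big\|b_{kh}-b_{(k-1)h}\big\|^2. \tag{1}
$$

In the notation of [1], $N_h=\|\Lambda_hB\|_F^2$.

**Previously stated rates.** Let $f$ be $L$-smooth and let the stepsize satisfy $\gamma\le 1/(4L)$. With $\tau=1/(\gamma L)$, Theorem 4.6 of [1] states that

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(x_t)\|^2= O\left(\frac{f(x_0)-f^\star}{\gamma T}+\frac{\sigma^2N_\tau}{T\tau}\right). \tag{2}
$$

For convex $f$ and $\tau=\tilde\Theta(1/(\gamma L))$, Theorem 4.7 of [1] states that

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E[f(x_t)-f^\star]= \tilde O\left(\frac{\|x_0-x^\star\|^2}{\gamma T}+\frac{\sigma^2}{TL\tau}\Big[N_\tau+\big\|b_{\lfloor T/\tau\rfloor\tau}\big\|^2\Big]\right). \tag{3}
$$

Tildes hide polylogarithmic factors. Both rates are asserted for every factorization of $S$. In each bound, we call the term containing $\sigma^2$ the *noise term*.

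## 3 Problem Formulation

The iterates in (2) and (3), and throughout this paper, are

$$
x_{t+1}=x_t-\gamma\big[\nabla f(x_t)+(b_{t+1}-b_t)^\top Z\big],\qquad 0\le t<T. \tag{4}
$$

Here $a^\top Z$ means $\sum_i a_iz_i\in\mathbb R^d$, where $z_1,\dots,z_T$ are the rows of $Z$. The matrix $B$ is arbitrary. Two choices serve as benchmarks in [1].

**Example 3.1 (PGD).** For $B=S$, step $t$ receives the independent perturbation $z_{t+1}$.

**Example 3.2 (Anti-PGD).** For $B=I$, step $t$ receives $z_{t+1}-z_t$, with $z_0=0$.

## 4 Deriving the Rates Without Restarts

We work under the assumptions of [1].

**Assumption 4.1 (Noise).** The vectors $z_t$ are independent and centered, with $\mathbb E\|z_t\|^2\le\sigma^2$.

**Assumption 4.2 (Smoothness).** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz. We write $f^\star=\inf f$ and take it to be finite, since otherwise (2) is vacuous.

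**Assumption 4.3 (Convexity).** The function $f$ is convex and has a minimizer $x^\star$.

### 4.1 Why the Convex Rate Must Change

A convex function can pull the iterates back very slowly, so noise can accumulate for much longer than $\tau$ steps. The only long-range quantity in (3) is one row near the end of $B$. It misses noise that builds up and then cancels.

**Proposition 4.4 (counterexample).** *Let $f(x)=\sqrt{1+x^2}-1$ on $\mathbb R$, so that $L=1$. Let $x_0=x^\star=0$, and let the $z_t$ be independent $\mathcal N(0,2\pi)$ variables. For even $T$, let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$ and set*

$$b_t=\min(t,T-t)\,e_1+e_t,\qquad 1\le t\le T.$$

*Then $S=BC$ for a lower-triangular $C$. For every $\gamma\le1/4$ and every integer $\tau\ge1$, the expression inside $\tilde O$ in (3) is at most $120$, while the left side of (3) is at least $\gamma T/8-1$.*

Taking $\gamma$ fixed, or $\gamma=T^{-1/2}$, shows that (3) fails by a power of $T$. Appendix A gives the proof and identifies the faulty step in [1].

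### 4.2 Main Results and Technique

We approximate the rows $b_t$ by a slowly varying sequence $u_t\in\mathbb R^T$. The cost of the best approximation at time scale $h$ is

$$
K_h=\min_{u_0=0,\ u_1,\dots,u_T}\left[h\sum_{t=0}^{T-1}\|u_{t+1}-u_t\|^2+\frac1h\sum_{t=1}^T\|b_t-u_t\|^2\right]. \tag{5}
$$

Linear interpolation relates this cost to (1).

**Lemma 4.5.** *For every integer $h\ge1$, we have $K_h\le3N_h$.*

**Theorem 4.6 (non-convex).** *Let Assumptions 4.1 and 4.2 hold, let $\gamma\le1/(2L)$, and let $\tau$ be an integer with $1\le\tau\le1/(\gamma L)$. Then*

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-f^\star)}{\gamma(T+1)}+\frac{2\sigma^2K_\tau}{(T+1)\tau}.
$$

*Since $K_\tau\le3N_\tau$, the rate (2) holds.*

**Theorem 4.7 (convex).** *Let Assumptions 4.1–4.3 hold, with $\gamma$ and $\tau$ as in Theorem 4.6. Let $J\ge0$ be the least integer with $2^J\tau\ge T$. Then*

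$$
\frac1{T+1}\sum_{t=0}^T\mathbb E[f(x_t)-f^\star]\le\frac{2\|x_0-x^\star\|^2}{\gamma(T+1)}+\frac{2^{11}\gamma\sigma^2}{T+1}\Bigg(\sum_{j=0}^J\sqrt{K_{2^j\tau}}\Bigg)^2.
$$

*In particular, (3) becomes true for these $\tau$ when its square bracket is replaced by $\max_{0\le j\le J}N_{2^j\tau}$.*

The last sentence follows from Lemma 4.5, $\gamma\le1/(L\tau)$ and $J\le\lceil\log_2T\rceil$. The three results are proved in Appendix B. Appendix D recovers the rates that [1] deduces from (3) for PGD and Anti-PGD.

**Tightness.** Each scale in Theorem 4.7 is already needed for one-dimensional quadratics.

**Proposition 4.8.** *Fix $B$, $\sigma$, $L$ and $\gamma\le1/(2L)$, and let $\tau=\lfloor1/(\gamma L)\rfloor$. Suppose that a number $\Phi$ bounds the left side of (3) on every instance that satisfies Assumptions 4.1–4.3 and has $x_0=x^\star$. Then the noise term of Theorem 4.7 is at most $2^{14}(J+1)^2\Phi$.*

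The proof is in Appendix C. If (3) is valid for some family of matrices, its noise term, with the hidden factors included, is such a $\Phi$. Theorem 4.7 therefore gives (3) for that family.

## 5 Consequences for Choosing Factorizations

Koloskova et al. select a factorization by minimizing $N_\tau$ under a sensitivity constraint. Theorem 4.6 confirms that this objective controls the average squared gradient norm. For function values on convex problems, the worst-case noise term is $\gamma\sigma^2\max_jK_{2^j\tau}/T$ up to logarithmic factors, where $\tau=\lfloor1/(\gamma L)\rfloor$. An objective meant to control this error for arbitrary $B$ must also account for the scales between $\tau$ and $T$.

## 6 Conclusion

The non-convex rate of [1] follows from linear interpolation and one descent inequality. The convex rate of [1] is false as stated, and becomes true once all dyadic scales above $\tau$ are included. We have not determined how much of the $O(\log^2T)$ gap between our convex upper and lower bounds is necessary.

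## A The Counterexample

**Proof of Proposition 4.4.** The matrix $B$ is lower-triangular with diagonal $(2,1,\dots,1)$, so we can take $C=B^{-1}S$.

For all $0\le s,t\le T$ we have $\|b_t-b_s\|\le3|t-s|$, which gives $N_\tau\le18T\tau$. Let $m=\lfloor T/\tau\rfloor\tau$. If $\tau>T$, then $b_m=0$. Otherwise $\|b_m\|\le T-m+1\le\tau\le T$. In both cases $\|b_m\|^2\le T\tau$. The expression in (3) is therefore at most $19\sigma^2=38\pi<120$.

For the lower bound, note that $0<f''\le1$, $|f'|\le1$, $f(x)\ge|x|-1$ and $\mathbb E|z_t|=2$. For $1\le t\le T/2$, summing (4) gives

$$x_t=-\gamma\Big(tz_1+z_t+\sum_{s=0}^{t-1}f'(x_s)\Big).$$

Hence $\mathbb E|x_t|\ge\gamma(2t-2-t)$, and so $\mathbb Ef(x_t)\ge\gamma t-2$. Since $f\ge f^\star=0$,

$$\frac1{T+1}\sum_{t=0}^T\mathbb Ef(x_t)\ge\frac{\gamma T(T+2)/8-T}{T+1}\ge\frac{\gamma T}8-1.\qquad\square$$

**The gap in the earlier proof.** Appendix C.3 of [1] bounds a sum $S_1$ by merging adjacent blocks in about $\log_2(T/\tau)$ rounds. Every round is charged $\frac12\gamma^2\tau\sum_t\|\nabla f(x_t)\|^2$. The factor $\tau$ in this charge is the block length, which doubles in each round. In the last rounds it is of order $T$, and the charge can no longer be absorbed.

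## B Proofs of Main Results

### B.1 Useful Inequalities

By Assumption 4.1, every deterministic $a\in\mathbb R^T$ satisfies

$$\mathbb E\|a^\top Z\|^2=\sum_ia_i^2\,\mathbb E\|z_i\|^2\le\sigma^2\|a\|^2. \tag{6}$$

Assumption 4.2 gives the standard bounds

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad\|\nabla f(x)\|^2\le2L(f(x)-f^\star). \tag{7}$$

The second follows from the first at $y=x-\nabla f(x)/L$. We write $g_t=\nabla f(x_t)$ for $0\le t\le T$.

**Proof of Lemma 4.5.** Write (1) as $N_h=W/h+V$, where $W$ and $V$ are its two sums. Let $u_t$ equal $b_t$ at the multiples of $h$ in $[0,T]$, be linear between them, and stay constant after the last one. The first term of (5) then equals $V$.

For $s=\lfloor t/h\rfloor h$, we have $\|b_t-u_t\|^2\le2\|b_t-b_s\|^2+2\|u_t-b_s\|^2$. Here $\|u_t-b_s\|\le\|b_{s+h}-b_s\|$ if $s+h\le T$, and $u_t=b_s$ otherwise. The second term of (5) is thus at most $2W/h+2V$. $\square$

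### B.2 Proof for Non-convex Functions

Let $u$ attain $K_\tau$, put $u_{T+1}=u_T$, and for $0\le t\le T$ define

$$r_t=(b_t-u_t)^\top Z,\qquad v_t=(u_{t+1}-u_t)^\top Z,\qquad y_t=x_t+\gamma r_t.$$

Then $y_0=x_0$, and (4) reads $y_{t+1}=y_t-\gamma p_t$ with $p_t=g_t+v_t$. Define $y_{T+1}$ by the same formula. Using (7) with $\|\nabla f(y_t)-g_t\|\le\gamma L\|r_t\|$, and then $\alpha\beta\le\alpha^2+\beta^2/4$ with $\gamma L\le1/2$, we get

$$
\begin{aligned}
\frac{f(y_{t+1})-f(y_t)}\gamma
&\le-\langle g_t,p_t\rangle+\gamma L\|r_t\|\|p_t\|+\tfrac{\gamma L}2\|p_t\|^2\\
&\le-\langle g_t,p_t\rangle+\tfrac12\|p_t\|^2+\gamma^2L^2\|r_t\|^2\\
&=-\tfrac12\|g_t\|^2+\tfrac12\|v_t\|^2+\gamma^2L^2\|r_t\|^2.
\end{aligned}
$$

Sum over $0\le t\le T$, and use $f(y_{T+1})\ge f^\star$, $\gamma L\le1/\tau$ and (6):

$$
\sum_{t=0}^T\mathbb E\|g_t\|^2\le\frac{2(f(x_0)-f^\star)}\gamma+\sigma^2\sum_{t=0}^{T-1}\|u_{t+1}-u_t\|^2+\frac{2\sigma^2}{\tau^2}\sum_{t=1}^T\|b_t-u_t\|^2.
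$$

The last two terms add up to at most $2\sigma^2K_\tau/\tau$. This proves Theorem 4.6. $\square$

### B.3 Proof for Convex Functions

Fix a realization of $Z$. We take expectations only in the last line.

Sequences are now indexed by $\mathbb Z$. For finitely supported sequences, write $\langle a,c\rangle=\sum_t\langle a_t,c_t\rangle$ and $\|a\|^2=\langle a,a\rangle$. Let $(\partial a)_t=a_{t+1}-a_t$.

Set $w_t=b_t^\top Z$ for $0\le t\le T$, and $g_t=0$ outside $[0,T]$. We use the ordinary virtual sequence

$$y_0=x_0,\qquad y_{t+1}=y_t-\gamma g_t\quad(t\ge0).$$

For $t<0$, set $x_t=y_t=x^\star$ and $w_t=0$. Then $y_t=x_t+\gamma w_t$ for all $t\le T$. Let $R=\|x_0-x^\star\|$, and define

$$
F=\sum_{t=0}^T(f(x_t)-f^\star),\qquad A=\max_{k\ge0}\Big|\sum_{t=0}^T\langle g_t,w_{t-k}\rangle\Big|,\qquad M=R^2+\gamma^2\|g\|^2+4\gamma^2A.
$$

We first bound $F$ by $M$, and then bound $A$ by a multiple of $\sqrt M$.

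**Comparing with earlier iterates.** For $k\ge0$, let $D_k=\sum_{t\in\mathbb Z}\|y_t-y_{t-k}\|^2$, a sum with finitely many nonzero terms. Then

$$
\begin{aligned}
D_{k+1}-D_k&=\sum_{t=-1}^T\Big(\|y_{t+1}-y_{t-k}\|^2-\|y_t-y_{t-k}\|^2\Big)\\
&=R^2+\gamma^2\|g\|^2-2\gamma\sum_{t=0}^T\langle g_t,y_t-y_{t-k}\rangle\\
&\le M-2\gamma\sum_{t=0}^T\big(f(x_t)-f(x_{t-k})\big).
\end{aligned}
$$

The term $R^2$ comes from $t=-1$. The inequality uses $y_t=x_t+\gamma w_t$ and convexity.

The final sum telescopes to $\sum_{t=T-k+1}^T(f(x_t)-f^\star)\ge0$. Since $D_0=0$, this gives $D_k\le kM$. For all $k>T$ that sum equals $F$, so $2\gamma F>M$ would force $D_k\to-\infty$. Together with (7), we obtain

$$D_k\le kM,\qquad2\gamma F\le M,\qquad\gamma^2\|g\|^2\le2L\gamma^2F\le\gamma LM. \tag{8}$$

**A single scale.** Let $h\ge1$ be an integer, and let $a$ be finitely supported with $a_{-1}=0$. We claim that

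$$\gamma|\langle g,a\rangle|\le\sqrt M\,|a|_h,\qquad\text{where }|a|_h=\frac{\|a\|}{\sqrt h}+\sqrt h\,\|\partial a\|. \tag{9}$$

By (8), the moving average $\bar y_t=\frac1h\sum_{k=0}^{h-1}y_{t-k}$ satisfies

$$\|\partial\bar y\|=\frac{\sqrt{D_h}}h\le\sqrt{M/h},\qquad\|y-\bar y\|\le\frac1h\sum_{k=0}^{h-1}\sqrt{D_k}\le\sqrt{hM}.$$

Since $\partial y=-\gamma g$ except at $t=-1$, summation by parts gives

$$-\gamma\langle g,a\rangle=\langle\partial y,a\rangle=\langle\partial\bar y,a\rangle-\sum_t\langle y_{t+1}-\bar y_{t+1},(\partial a)_t\rangle.$$

Cauchy–Schwarz now yields (9).

**Combining the scales.** For $0\le j\le J$, let $h_j=2^j\tau$, let $u^j$ attain $K_{h_j}$, and set $w^j_t=(u^j_t)^\top Z$. Extend $w$ and each $w^j$ by reflection about $T$, so that $w_{2T-t}=w_t$, and by zero outside $[0,2T]$. This leaves $A$ unchanged. Put

$$n_j=\frac{\|w-w^j\|}{\sqrt{h_j}}+\sqrt{h_j}\,\|\partial w^j\|,\qquad n=\sum_{j=0}^Jn_j.$$

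The sequences vanish at $t=0$, so the extension at most doubles each squared norm. Hence (6) gives $\mathbb En_j^2\le4\sigma^2K_{h_j}$.

Now decompose

$$w=(w-w^0)+\sum_{j=0}^{J-1}(w^j-w^{j+1})+w^J.$$

The pieces satisfy the following bounds.

- By (8) and $\gamma L\le1/\tau$, we have $\gamma\|g\|\,\|w-w^0\|\le\sqrt M\,n_0$.
- By the triangle inequality, $|w^j-w^{j+1}|_{h_j}\le n_j+\sqrt2\,n_{j+1}$.
- As $w^J$ vanishes outside $(0,2T)$, we have $2\|w^J_t\|\le\sum_s\|(\partial w^J)_s\|\le\sqrt{2T}\,\|\partial w^J\|$ for each $t$. Thus $\|w^J\|\le T\|\partial w^J\|$, and $h_J\ge T$ gives $|w^J|_{h_J}\le2n_J$.

Delaying a piece by $k\ge0$ steps preserves its norms and keeps it zero at $t=-1$. Apply Cauchy–Schwarz to the first piece and (9) to the others. Each $n_j$ appears with total coefficient at most $4$, so $\gamma A\le4n\sqrt M$.

Insert this into the definition of $M$, and use (8) with $\gamma L\le1/2$:

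$$M\le R^2+\tfrac12M+16\gamma n\sqrt M\le R^2+\tfrac34M+256\gamma^2n^2.$$

Therefore $F\le M/(2\gamma)\le2R^2/\gamma+512\gamma n^2$. Minkowski's inequality gives $\mathbb En^2\le4\sigma^2\big(\sum_j\sqrt{K_{h_j}}\big)^2$, which proves Theorem 4.7. $\square$

## C Noise Lower Bound

**Proof of Proposition 4.8.** Let $h\ge1/(\gamma L)$ be an integer. The function $f(x)=x^2/(2\gamma h)$ on $\mathbb R$ is convex and $L$-smooth. Take $x_0=0$ and independent $z_t\sim\mathcal N(0,\sigma^2)$. By (4), $x_t=-\gamma c_t^\top Z$, where

$$c_0=0,\qquad c_{t+1}=(1-1/h)c_t+b_{t+1}-b_t.$$

The sequence $u_t=b_t-c_t$ has $u_0=0$ and $u_{t+1}-u_t=c_t/h$. Using it in (5) gives $K_h\le\frac2h\sum_{t=0}^T\|c_t\|^2$. Hence

$$(T+1)\Phi\ge\sum_{t=0}^T\mathbb Ef(x_t)=\frac{\gamma\sigma^2}{2h}\sum_{t=0}^T\|c_t\|^2\ge\frac{\gamma\sigma^2K_h}4.$$

Since $2\tau\ge1/(\gamma L)$, this applies to $h=2^j\tau$ for every $j\ge1$. Also $K_\tau\le2K_{2\tau}$ by (5). So $\gamma\sigma^2K_{2^j\tau}\le8(T+1)\Phi$ for all $j\ge0$. Substituting into the noise term of Theorem 4.7 proves the claim. $\square$

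## D Applying Theorem 4.7 to Special Cases

Take $\tau=\lfloor1/(\gamma L)\rfloor$ and $T\ge2$.

**PGD.** Here $\|b_t-b_s\|^2=|t-s|$, so $N_h\le2T$ and $K_h\le6T$ at every scale. The noise term is $O(\gamma\sigma^2\log^2T)$, which is the rate $\tilde O(\gamma\sigma^2)$ that [1] deduces from (3).

**Anti-PGD.** Choosing $u=0$ in (5) gives $K_h\le\|B\|_F^2/h=T/h$. The sum over scales is then bounded by a geometric series, and the noise term is $O(\gamma\sigma^2/\tau)=O(L\gamma^2\sigma^2)$, with no logarithmic factor.
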